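# A PROJECTION AND CONTRACTION ALGORITHM WITH NEARLY OPTIMAL SAMPLE COMPLEXITY FOR STOCHASTIC MINTY VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to solve a stochastic variational inequality in $\mathbb R^d$ that has a Minty solution, when samples may be reused and computation is unrestricted. Suppose that the distance to a Minty solution, the variance, and the second moment of the random Lipschitz modulus are at most one. For small $\epsilon$, the minimax number of samples needed to reach residual $\epsilon$ is $\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-4}\}$, up to a factor of order $\sqrt{\ln(ed)}$. The square root of the dimension is attained by a projection and contraction algorithm that predicts by sample average approximation and corrects by stochastic approximation. Sample average approximation alone has a linear dependence on $d$. We also obtain a nearly sharp trade-off between the numbers of stored and streamed samples. The results concern samples rather than running time: the prediction step solves a nonmonotone subproblem.

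**Keywords.** Minimax lower bound; Minty solution; Projection and contraction method; Sample average approximation; Stochastic variational inequality.

## 1. Introduction

Let $X\subseteq\mathbb R^d$ be nonempty, closed and convex. Let $\xi$ be a random element of a measurable space $\Xi$, let $F:\mathbb R^d\times\Xi\to\mathbb R^d$, and put $G(x)=\mathbb E[F(x,\xi)]$. The stochastic variational inequality (SVI) is the problem
$$\text{find }x^*\in X\ \text{ such that }\ \langle G(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$
We do not assume that $G$ is monotone. We assume that the set of Minty solutions,
$$M(X,G)=\{z\in X:\langle G(x),x-z\rangle\ge0,\ \forall x\in X\},$$
is nonempty. In this introduction all problem constants are normalized to one, and $\epsilon$ bounds the residual itself, not its square.

There are two classical ways to use samples of $\xi$. Sample average approximation (SAA) stores them and solves the problem for the empirical operator [1, 2]. Uniform convergence shows that $O(d\epsilon^{-2})$ samples suffice. Stochastic approximation (SA) draws new samples along an iteration and then discards them [3]. Iusem et al. [4, 5] analyzed mini-batch extragradient schemes of this type for pseudomonotone problems.

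Liu and Qin [6] assumed only a Minty solution and Lipschitz sample operators. They studied a stochastic version of the projection and contraction method [7]:
$$\begin{cases}y_n=\Pi_X\big(w_n-\gamma_n\hat F(w_n,\xi_n)\big),\\ d_n=(w_n-y_n)-\gamma_n\big(\hat F(w_n,\xi_n)-\hat F(y_n,\xi_n)\big),\\ x_{n+1}=w_n-\tau\beta_nd_n.\end{cases}\tag{1.2}$$
Here $w_n$ is an inertial point, $\hat F$ is a batch mean, and $\gamma_n$ comes from a line search. The complexity stated in [6] is of order $\epsilon^{-4-2a}$ with $a>1$.

Several SA methods attain order $\epsilon^{-4}$, at least up to logarithms, under Minty-type conditions [8, 9, 10]. For monotone operators, Ji, Lan and Zhu [11] recently obtained $\epsilon^{-2}$ up to logarithms. A bound of order $\epsilon^{-10/3}$ under a weak Minty condition is reported in [12]; we return to it in Remark 4.1.

Scheme (1.2) lies between the two methodologies, since it evaluates each batch at several points before discarding it. This raises a basic question: how much can be gained by reusing samples, and is either SAA or SA the best use of them? The appropriate setting is the global oracle model of Foster et al. [13], in which every sampled operator is revealed in full. The lower bounds in this model that we know of have order $\epsilon^{-2}$ [13, 14], whereas the better of SAA and SA gives $\min\{d\epsilon^{-2},\epsilon^{-4}\}$.

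We show that neither of these is the answer. Under Assumption 2.1 below, and for small $\epsilon$, our contributions are as follows.

(i) We give a projection and contraction algorithm that uses $O(\sqrt{d\ln(ed)}\,\epsilon^{-2})$ samples on any closed convex set. For $d\approx\epsilon^{-2}$ this is about $\epsilon^{-3}$, whereas both classical bounds equal $\epsilon^{-4}$.

(ii) We prove that every estimator needs $\Omega(\min\{\sqrt d\,\epsilon^{-2},\epsilon^{-4}\})$ samples. Theorem 4.2 gives the minimax complexity in all five parameters of the problem, up to a logarithmic factor.

(iii) We determine how the two methodologies trade against each other in large dimension. Suppose that a method uses $N\le c\epsilon^{-4}$ samples, stores $m$ of them, and makes at most $e^{cd}$ evaluations of the others. Then $mN\ge cd\epsilon^{-4}$. Our algorithm attains this curve up to a logarithm.

The reason for the square root is as follows. A stored sample of size about $dr^2\epsilon^{-2}$ predicts all increments of $G$ over distance $r$ to accuracy $\epsilon$. It therefore supports proximal steps of length $r$. The Minty condition limits the number of such steps to $r^{-2}$, and each step needs $\epsilon^{-2}$ new samples. The two costs balance at $r=d^{-1/4}$.

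Several ingredients come from earlier work. The outer iteration is of the hybrid proximal extragradient type of Solodov and Svaiter [15]. A local model made of an empirical operator and a constant correction is used in distributed optimization under similarity [16, 17]. The lower bound contains a path-following map in the tradition of Hirsch, Papadimitriou and Vavasis [18] and Rubinstein [19]; see also Lin and Sternfeld [20]. It also uses exponentially many randomly signed decoys, an idea from Feldman [21]. We construct the maps that we need explicitly.

Section 2 fixes the model and proves two lemmas. Section 3 presents and analyzes the algorithm. Section 4 proves the lower bound and the minimax theorem. Section 5 gives an example on which SAA is suboptimal, and Section 6 concludes.

## 2. Preliminaries

We write $\mathbb B(R)$ for the closed ball of radius $R$ about the origin, and $t_+=\max\{t,0\}$. For a closed convex set $K$, $\Pi_K$ is the projection and $N_K(x)$ is the normal cone. The letters $c,C$, with or without subscripts, denote positive universal constants.

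Accuracy is measured by
$$\operatorname{res}_X(x)=\operatorname{dist}\big(0,G(x)+N_X(x)\big),\qquad x\in X.$$
This quantity dominates the natural residual $\|x-\Pi_X(x-G(x))\|$ used in [6]. Both equal $\|G(x)\|$ when $X=\mathbb R^d$. Our upper bounds hold for every $X$ and our lower bounds have $X=\mathbb R^d$, so all results apply to both residuals.

After a translation we assume that $0\in X$. Throughout, $K=X\cap\mathbb B(2D)$.

**Assumption 2.1.** The operator $F$ is measurable in $\xi$ and integrable, and $L,D,\sigma>0$ satisfy the following.

(i) $\|F(x,\xi)-F(y,\xi)\|\le\mathcal L(\xi)\|x-y\|$ for all $x,y\in X$, where $\mathbb E[\mathcal L(\xi)^2]\le L^2$.

(ii) There is $z\in M(X,G)$ with $\|z\|\le D$.

(iii) $\mathbb E\|F(x,\xi)-G(x)\|^2\le\sigma^2$ for all $x\in K$.

This is a quantitative form of the hypotheses of [6] with moment exponent $p=2$. In particular, if the variance at $z$ is $\sigma_*^2$, then (i) and (ii) imply (iii) with $\sigma=\sigma_*+3LD$.

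**Definition 2.1.** An *$(m,m',Q)$-estimator* is a randomized procedure that knows $X,L,D,\sigma,\epsilon$ and has access to $m+m'$ i.i.d. samples.

- The first $m$ samples are *stored*: the maps $F(\cdot,\xi_j)$ are revealed in full.
- The other $m'$ samples are *streamed*: they are accessible only through at most $Q$ evaluations $F(x,\xi_j)$ in total. The points and indices may be chosen adaptively.

The estimator *succeeds on $X$* if its output $\hat x\in X$ satisfies $\mathbb P(\operatorname{res}_X(\hat x)\le\epsilon)\ge3/4$ for every problem on $X$ obeying Assumption 2.1. The *sample complexity* $N^*$ is the least $N$ such that, for every closed convex $X\subseteq\mathbb R^d$ containing $0$, some $(N,0,0)$-estimator succeeds on $X$.

An $(m+m',0,0)$-estimator can simulate any $(m,m',Q)$-estimator. Thus $N^*$ places no restriction on computation or on the reuse of samples.

The first lemma allows us to work on the compact set $K$.

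**Lemma 2.1.** *Under Assumption 2.1, $\operatorname{res}_X(y)\le4\operatorname{res}_K(y)$ for all $y\in K$.*

*Proof.* Since $X$ meets the interior of $\mathbb B(2D)$, every $v\in G(y)+N_K(y)$ has the form $v=G(y)+\nu+\lambda y$. Here $\nu\in N_X(y)$, $\lambda\ge0$, and $\lambda=0$ unless $\|y\|=2D$. If $\lambda>0$, the Minty inequality gives
$$3D\|v\|\ge\langle v,y-z\rangle\ge\lambda\langle y,y-z\rangle\ge2\lambda D^2.$$
Hence $\|\lambda y\|\le3\|v\|$ in all cases, and so $\|G(y)+\nu\|\le4\|v\|$. □

For a stored sample, put $\hat G=\frac1m\sum_{j=1}^mF(\cdot,\xi_j)$, with $\hat G=0$ if $m=0$. Define
$$W=\hat G-G,\qquad\Lambda_r=\sup_{x,y\in K}\frac{\|W(x)-W(y)\|}{\|x-y\|+r}.$$

**Lemma 2.2.** *Let Assumption 2.1 hold, and let $m\ge1$ and $0<r\le D$. Then*
$$\mathbb E\Lambda_r\le C_1L\sqrt{\frac{d\ln(eD/r)}m}.$$

*Proof.* We use symmetrization and chaining; see, e.g., [22].

Let $\mathcal P$ be a finite set of pairs $(x,y)\in K^2$ with $\|x-y\|\le s$. Take a $1/2$-net $\mathcal V$ of the unit sphere with $|\mathcal V|\le5^d$, so that $\|a\|\le2\max_{v\in\mathcal V}\langle a,v\rangle$ for all $a$. Each function $\xi\mapsto\langle v,F(x,\xi)-F(y,\xi)\rangle$ is bounded in absolute value by $s\mathcal L(\xi)$. Symmetrization and the maximal inequality for Rademacher sums give
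$$\mathbb E\max_{(x,y)\in\mathcal P}\|W(x)-W(y)\|\le\frac{4s\sqrt{2\ln(5^d|\mathcal P|)}}m\,\mathbb E\Big(\sum_{j=1}^m\mathcal L(\xi_j)^2\Big)^{1/2}\le4Ls\sqrt{\frac{2\ln(5^d|\mathcal P|)}m}.\tag{2.1}$$

For $j\ge0$, let $K_j\subseteq K$ be a $2^{-j}r$-net of $K$ with $|K_j|\le(5\cdot2^jD/r)^d$. Let $\mathcal P_0$ consist of the pairs in $K_0^2$ at distance at most $3r$. For $j\ge1$, let $\mathcal P_j$ consist of the pairs in $K_j\times K_{j-1}$ at distance at most $3\cdot2^{-j}r$. Denote by $Z_j$ the maximum in (2.1) over $\mathcal P_j$.

Approximating $x$ and $y$ by their nearest points in each $K_j$, and using the continuity of $W$, we get
$$\Omega_r:=\sup_{x,y\in K,\ \|x-y\|\le r}\|W(x)-W(y)\|\le2\sum_{j\ge0}Z_j.$$
Since $\ln(5^d|\mathcal P_j|)\le5(j+1)d\ln(eD/r)$, inequality (2.1) yields
$$\mathbb E\Omega_r\le24Lr\sqrt{\frac{10d\ln(eD/r)}m}\sum_{j\ge0}2^{-j}\sqrt{j+1}.$$
Finally, a segment $[x,y]\subseteq K$ splits into at most $\|x-y\|/r+1$ pieces of length at most $r$. Hence $\Lambda_r\le\Omega_r/r$. □

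## 3. The Algorithm and Its Convergence Analysis

The algorithm uses the stored sample only to estimate increments of $G$. Values of $G$ are estimated from streamed samples.

---

**Algorithm 1**

**Step 1:** Choose $\gamma>0$ and integers $m\ge0$ and $S,T\ge1$. Store $m$ samples and form $\hat G$. Set $x_1=0$ and $n=1$.

**Step 2:** Let $g_n$ be the mean of $F(x_n,\xi)$ over $S$ new samples. Define
$$A_n(y)=g_n+\hat G(y)-\hat G(x_n),$$
and find $y_n\in K$ such that
$$y_n=\Pi_K\big(x_n-\gamma A_n(y_n)\big).\tag{3.1}$$

**Step 3:** Let $h_n$ be the mean of $F(y_n,\xi)$ over $S$ further new samples. Compute
$$d_n=(x_n-y_n)-\gamma\big(A_n(y_n)-h_n\big),\qquad x_{n+1}=\Pi_K\big(x_n-\tfrac12d_n\big).$$

**Step 4:** If $n<T$, increase $n$ by one and go to Step 2. Otherwise output one of $y_1,\dots,y_T$, chosen uniformly at random.

---

**Remark 3.1.** (i) Equation (3.1) has a solution by Brouwer's theorem. Any measurable choice is allowed, for instance the lexicographically smallest solution.

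(ii) For $m=0$, Step 2 is explicit and $d_n$ has the form in (1.2). The stored sample permits step sizes $\gamma$ much larger than $1/L$.

(iii) Algorithm 1 is an $(m,2ST,2ST)$-estimator, because each streamed sample is evaluated once.

**Proposition 3.1.** *Let Assumption 2.1 hold and let $r>0$. Fix a stored sample for which $\gamma\Lambda_r\le1/4$. Then, with expectations over the streamed samples,*
$$\frac1T\sum_{n=1}^T\mathbb E\big[\operatorname{res}_K(y_n)^2\big]\le\frac{4D^2}{\gamma^2T}+\frac{2r^2}{\gamma^2}+\frac{23\sigma^2}S.\tag{3.2}$$

*Proof.* Define
$$\varepsilon_n'=g_n-G(x_n),\qquad\varepsilon_n''=h_n-G(y_n),\qquad e_n=\gamma\big(G(y_n)-A_n(y_n)\big),\qquad v_n=x_n-y_n+e_n.$$
By (3.1), $x_n-y_n-\gamma A_n(y_n)\in N_K(y_n)$. Thus $v_n\in\gamma G(y_n)+N_K(y_n)$. Since $z\in K$, it follows that
$$\gamma\operatorname{res}_K(y_n)\le\|v_n\|,\qquad\langle v_n,y_n-z\rangle\ge0.\tag{3.3}$$

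Next, $e_n=-\gamma\varepsilon_n'-\gamma(W(y_n)-W(x_n))$. The hypothesis on $\Lambda_r$ gives
$$\|e_n\|\le\gamma\|\varepsilon_n'\|+\tfrac14\big(\|x_n-y_n\|+r\big)\le\gamma\|\varepsilon_n'\|+\tfrac14\big(\|v_n\|+\|e_n\|+r\big).$$
Therefore $\|e_n\|\le\frac13(\|v_n\|+a_n)$, where $a_n=r+4\gamma\|\varepsilon_n'\|$. Together with (3.3), this yields
$$\langle v_n,x_n-z\rangle\ge\langle v_n,v_n-e_n\rangle\ge\tfrac23\|v_n\|^2-\tfrac13a_n\|v_n\|\ge\tfrac12\|v_n\|^2-\tfrac16a_n^2.\tag{3.4}$$

We have $d_n=v_n+\gamma\varepsilon_n''$. Let $\mathcal F_n$ be generated by the samples drawn before Step 3 of iteration $n$. Given $\mathcal F_n$, the error $\varepsilon_n''$ has mean zero and second moment at most $\sigma^2/S$. By the nonexpansiveness of $\Pi_K$ and (3.4),
$$\begin{aligned}\mathbb E\big[\|x_{n+1}-z\|^2\mid\mathcal F_n\big]&\le\|x_n-z\|^2-\langle v_n,x_n-z\rangle+\tfrac14\|v_n\|^2+\frac{\gamma^2\sigma^2}{4S}\\&\le\|x_n-z\|^2-\tfrac14\|v_n\|^2+\tfrac16a_n^2+\frac{\gamma^2\sigma^2}{4S}.\end{aligned}$$
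Also $\mathbb Ea_n^2\le2r^2+32\gamma^2\sigma^2/S$. Taking expectations, summing over $n$, and using (3.3) and $\|x_1-z\|\le D$ proves (3.2). □

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $0<\epsilon\le\sigma$ and $0<r\le D$. Put $\delta=\epsilon/64$ and run Algorithm 1 with*
$$\gamma=\frac r\delta,\qquad S=\Big\lceil\frac{\sigma^2}{\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac{D^2}{r^2}\Big\rceil,\qquad m=\Big\lceil(32C_1\gamma L)^2\,d\ln\frac{eD}r\Big\rceil.$$
*If $\gamma L\le1/4$, one may instead take $m=0$. The output satisfies $\operatorname{res}_X(\hat x)\le\epsilon$ with probability at least $3/4$. The numbers of stored and streamed samples satisfy*
$$m\le1+C\,\frac{dL^2r^2}{\epsilon^2}\ln\frac{eD}r,\qquad 2ST\le C\,\frac{\sigma^2D^2}{r^2\epsilon^2}.\tag{3.5}$$

*Proof.* By Lemma 2.2 and Markov's inequality, $\gamma\Lambda_r\le1/4$ with probability at least $7/8$. If $m=0$ and $\gamma L\le1/4$, this inequality always holds, because then $W=-G$ and $\Lambda_r\le L$.

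For a stored sample satisfying it, Proposition 3.1 and Lemma 2.1 give
$$\mathbb E[\operatorname{res}_X(\hat x)^2]\le16\cdot29\,\delta^2\le\epsilon^2/8.$$
A second application of Markov's inequality proves the guarantee. The bounds (3.5) follow from $\epsilon\le\sigma$ and $r\le D$. □

## 4. Complexity Analysis and Rates

We now show that, for the same $r$, the two budgets in (3.5) cannot both be reduced by more than constant and logarithmic factors. The hard problem contains a map of spatial scale $r$ whose approximate zeros lie at the end of an exponentially long path. Too few stored samples reveal this path only in fragments. A weak linear term restores the Minty condition, and too few samples in total cannot locate the center of that term.

### 4.1. A map with a hidden end point

Put $\eta=1/50$, $k=\lfloor d/2\rfloor$ and $M=\lfloor e^{k\eta^2/8}\rfloor$. Throughout this subsection and the next, $d\ge d_0$ for a sufficiently large universal $d_0$. Then $c_0d\le\ln M\le d$.

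There is a family of $6(M+1)$ unit vectors in $\{\pm k^{-1/2}\}^k$ whose pairwise inner products are at most $\eta$ in absolute value. Indeed, by Hoeffding's inequality a random pair violates this bound with probability at most $2e^{-k\eta^2/2}$, and a union bound applies. We regard these vectors also as elements of $\mathbb R^{d-k}$.

Suppose that $u$ is at distance less than $4\eta$ from a segment $[p,p']$ joining two members of the family. Then
$$\max\{\langle u,p\rangle,\langle u,p'\rangle\}\ge\tfrac12-5\eta=\tfrac25,\qquad\langle u,p''\rangle\le5\eta=\tfrac1{10}\ \text{ for every other member }p''.\tag{4.1}$$

Split the family into ordered blocks $B_0,\dots,B_M$ of six vectors each. Let $U_a$ be the open $3\eta$-neighborhood of $\operatorname{conv}B_a$. The sets $U_a$ are pairwise disjoint. To see this, note that a point of $\operatorname{conv}B_a$ gives weight at least $1/6$ to some $p\in B_a$. Taking inner products with $p$ shows that its distance to any other $\operatorname{conv}B_b$ is at least $1/6-2\eta>6\eta$.

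An *ordering* is a permutation $\pi$ of $\{0,\dots,M\}$ with $\pi(0)=0$. Its set of *links* is
$$E(\pi)=\{(\pi(h-1),\pi(h)):1\le h\le M\}.$$
Concatenating $B_{\pi(0)},\dots,B_{\pi(M)}$ gives a list $p_0,\dots,p_{6M+5}$. Let $\Gamma:\mathbb R\to\mathbb R^{d-k}$ be the piecewise linear path with $\Gamma(j)=p_j$, constant outside $[0,6M+5]$. Define
$$\rho(u)=\operatorname{dist}(u,\Gamma(\mathbb R)),\qquad\lambda_j(u)=\big(\langle u,p_j\rangle-\tfrac14\big)_+.$$
Where $\rho(u)<4\eta$, put
$$\alpha_j(u)=\frac{\lambda_j(u)}{\sum_l\lambda_l(u)},\qquad t(u)=\sum_jj\,\alpha_j(u).$$
By (4.1), if $u$ is at distance less than $4\eta$ from the edge $[p_i,p_{i+1}]$, then only $\lambda_i$ and $\lambda_{i+1}$ can be nonzero. Their sum exceeds $1/8$, and $t(u)\in[i,i+1]$.

Let $\psi$ equal $2$ on $[0,\eta]$ and $-2$ on $[2\eta,\infty)$. Let $\chi$ equal $1$ on $[0,2\eta]$ and $0$ on $[3\eta,\infty)$. Both functions are affine on the remaining interval. For $0\le j\le6M+2$, define
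$$\phi_j(u)=\alpha_j(u)\,\chi(\rho(u))\Big[\Gamma\big(t(u)+\psi(\rho(u))\big)-p_0\Big]$$
when $\rho(u)<4\eta$, and $\phi_j(u)=0$ otherwise. Finally, set
$$f_\pi=p_0+\sum_{j=0}^{6M+2}\phi_j,\qquad H_\pi=\Pi_{\mathbb B(2)}-f_\pi.$$
Let $I(u)$ be the set of indices $a$ such that $B_a$ contains a vector $p$ with $\langle u,p\rangle>1/4$. This set does not depend on $\pi$.

**Lemma 4.1.** *The following statements hold.*

(i) *For any coefficients $b_j\in[0,2]$, the map $\sum_jb_j\phi_j$ is bounded in norm by $4$ and is $C_2$-Lipschitz.*

(ii) *There are maps $\Phi_0$ and $\Phi_{ab}$, independent of $\pi$, such that*
$$\phi_0+\phi_1+\phi_2=\Phi_0,\qquad\sum_{j=6h-3}^{6h+2}\phi_j=\Phi_{\pi(h-1)\pi(h)}\quad(1\le h\le M).$$
*Moreover, $\Phi_{ab}(u)\ne0$ implies that $|I(u)|\le2$ and that $I(u)$ contains $a$ or $b$.*

(iii) *$\|H_\pi(u)\|\ge\eta$ for all $u\notin U_{\pi(M)}$, and $\langle H_\pi(u),u\rangle\ge-1/4$ for all $u$.*

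*Proof.* (i) The norm bound follows from $\sum_j\alpha_j=1$.

If $\rho(u_0)>3\eta$, the map vanishes near $u_0$. Otherwise a neighborhood of $u_0$ lies at distance less than $4\eta$ from one edge $[p_i,p_{i+1}]$. In that neighborhood only $\phi_i$ and $\phi_{i+1}$ can be nonzero, and $t=i+\alpha_{i+1}$. The functions $\alpha_i,\alpha_{i+1}$ are $8$-Lipschitz there, since their denominator exceeds $1/8$. The maps $\rho,\psi,\chi,\Gamma$ have universal Lipschitz constants. The sum is therefore locally Lipschitz with a universal constant, and hence globally Lipschitz with the same constant.

(ii) Let $\rho_j(u)$ be the distance from $u$ to the edges that contain $p_j$. If $\lambda_j(u)>0$ and $\rho(u)<3\eta$, then (4.1) shows that every nearest edge contains $p_j$. Thus $\phi_j$ vanishes outside the set $\{\lambda_j>0,\ \rho_j<3\eta\}$.

On this set we have $\rho=\rho_j$ and $\lambda_l=0$ for $|l-j|>1$. Consequently $t-j$ is computed from $p_{j-1},p_j,p_{j+1}$ alone, and $|t+\psi(\rho)-j|\le3$. For $j\ge3$, it follows that $\phi_j$ is given by one formula in $p_0$ and the ordered list $(p_{j-3},\dots,p_{j+3})$. This formula is the same for all $j$ and $\pi$. For $j\le2$, only the fixed block $B_0$ is involved.

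If $6h-3\le j\le6h+2$, the list lies in the concatenation of $B_{\pi(h-1)}$ and $B_{\pi(h)}$. This proves the two identities. The last assertion follows from (4.1) and the description of the set where $\phi_j\ne0$.

(iii) The point $f_\pi(u)$ is a convex combination of unit vectors, so $\|f_\pi(u)\|\le1$. Hence
$$\langle H_\pi(u),u\rangle\ge\|u\|\big(\min\{\|u\|,2\}-1\big)\ge-\tfrac14,$$
and $\|H_\pi(u)\|\ge1$ when $\|u\|\ge2$. It remains to prove that $\|u-f_\pi(u)\|\ge\eta$ for $u\notin U_{\pi(M)}$.

If $\rho(u)\ge3\eta$, then $f_\pi(u)=p_0$ lies on the path, and the claim follows. Otherwise let $[p_i,p_{i+1}]$ be a nearest edge. Since $u\notin U_{\pi(M)}$, we have $i<6M$. Therefore
$$f_\pi(u)=(1-\chi)p_0+\chi\,\Gamma(t+\psi),\qquad t\in[i,i+1].$$
There are three cases.

- If $\rho\le\eta$, then $f_\pi(u)=\Gamma(t+2)\in[p_{i+2},p_{i+3}]$.
- If $\eta<\rho\le2\eta$, then $f_\pi(u)$ lies on the path.
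- If $2\eta<\rho<3\eta$, then $f_\pi(u)\in[p_0,\Gamma(t-2)]$. This point is $p_0$ when $i=0$, and belongs to $\operatorname{conv}\{p_0,\dots,p_{i-1}\}$ when $i\ge1$.

Thus one of two alternatives holds. In the first, $\rho(u)>\eta$ and $f_\pi(u)$ lies on the path, so $\|u-f_\pi(u)\|>\eta$. In the second, $f_\pi(u)$ is a convex combination of vectors other than $p_i$ and $p_{i+1}$. Taking the inner product with the appropriate one of these two vectors, (4.1) then gives $\|u-f_\pi(u)\|\ge2/5-\eta$. □

For $E\subseteq E(\pi)$, define
$$H^E=\Pi_{\mathbb B(2)}-p_0-\Phi_0-2\sum_{(a,b)\in E}\Phi_{ab}.$$
This map depends on $E$ alone. By Lemma 4.1, it is bounded in norm by $7$ and is $(1+C_2)$-Lipschitz. If $E$ contains each link of $\pi$ with probability $1/2$, then $\mathbb E[H^E]=H_\pi$.

We also need decoys. Let $\zeta_1,\dots,\zeta_M\in\mathbb R^k$ be distinct members of the family, and put
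$$\omega_i(w)=\big(1-4\|w-\zeta_i\|^2\big)_+.$$
The open balls $\{\omega_i>0\}$ are disjoint. Hence, for $s\in\{\pm1\}^M$, the function $\sum_is_i\omega_i$ is bounded by $1$ and is $4$-Lipschitz.

### 4.2. The lower bound

**Theorem 4.1.** *There are universal constants $c_1\in(0,1/8]$, $C_4$ and $d_0$ with the following property. Let $d\ge d_0$, $0<r\le D$ and $0<C_4\epsilon\le\min\{\sigma,Lr\}$. If*
$$m\le c_1\frac{d\min\{\sigma,Lr\}^2}{\epsilon^2},\qquad m+m'\le c_1\frac{\sigma^2D^2}{r^2\epsilon^2},\qquad Q\le e^{c_1d},\tag{4.2}$$
*then no $(m,m',Q)$-estimator succeeds on $\mathbb R^d$.*

*Proof.* **Step 1: the problems.** Put $C_3=30+2C_2$ and $C_4=200C_3$, and define
$$q=\Big(\frac{C_4\epsilon}{\min\{\sigma,Lr\}}\Big)^2\le1,\qquad\mu=\frac{100\epsilon r}{D^2},\qquad\theta=\frac{2\mu D}\sigma=\frac{200\epsilon r}{\sigma D}\le1.$$
Write $x=(u,w)\in\mathbb R^{d-k}\times\mathbb R^k$. A scenario is $\xi=(\beta,E,s,\tau)$, where $\beta\in\{0,1\}$, $E$ is a subset of the links of some ordering, $s\in\{\pm1\}^M$ and $\tau\in\{\pm1\}^k$. Define
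$$F(x,\xi)=\left(\frac{100\epsilon\beta}q\Big(1-\sum_{i=1}^Ms_i\omega_i(w/D)\Big)H^E(u/r),\ \ \mu w-\frac\sigma{2\sqrt k}\tau\right).$$

The law of $\xi$ depends on an ordering $\pi$ and an index $\iota\in\{1,\dots,M\}$, as follows.

- The variable $\beta$ equals $1$ with probability $q$. If $\beta=0$, then $E=\emptyset$ and $s=(1,\dots,1)$.
- If $\beta=1$, then $E$ contains each link of $\pi$ independently with probability $1/2$. Independently of $E$, we have $s_\iota=1$, and the other $s_i$ are independent uniform signs.
- The vector $\tau$ is independent of the rest. It has independent coordinates and mean $\theta\sqrt k\,\zeta_\iota$.

Consequently,
$$G(x)=\Big(100\epsilon\big(1-\omega_\iota(w/D)\big)H_\pi(u/r),\ \ \mu(w-D\zeta_\iota)\Big).$$

**Step 2: verification of Assumption 2.1.** Let $z=(0,D\zeta_\iota)$. We have $0\le1-\omega_\iota(w/D)\le4\|w/D-\zeta_\iota\|^2$. Lemma 4.1(iii) therefore gives
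$$\langle G(x),x-z\rangle\ge\big(-100\epsilon r+\mu D^2\big)\|w/D-\zeta_\iota\|^2=0.$$
So $z$ is a Minty solution of norm $D$.

Since $r\le D$, the map $F(\cdot,\xi)$ has Lipschitz modulus at most $\mathcal L(\xi)=100C_3\epsilon\beta/(qr)+\mu$. As $\mu\le100\epsilon/r$,
$$\big(\mathbb E\mathcal L^2\big)^{1/2}\le\frac{C_4\epsilon}{r\sqrt q}\le L.$$
The variance at every point is at most $(1400\epsilon)^2/q+\sigma^2/4\le\sigma^2$.

By Lemma 4.1(iii) and the identity $100\eta=2$,
$$\|G(u,w)\|\le\epsilon\quad\Longrightarrow\quad u/r\in U_{\pi(M)}\ \text{ or }\ \omega_\iota(w/D)>0.\tag{4.3}$$
Choose $\pi$ and $\iota$ independently and uniformly. We bound the probability that the output $(\hat u,\hat w)$ satisfies each alternative in (4.3). We allow the estimator to know $F$ and to see the stored scenarios themselves.

**Step 3: the end of the path is hidden.** Generate the link set of each streamed sample from fair coins indexed by $a\in\{0,\dots,M\}$. When $\beta=1$, the coin with index $a$ decides whether the link leaving $a$ is included. Condition on these coins, on $\iota$, on all the variables $\beta,s,\tau$, and on the internal randomness of the estimator. All of them are independent of $\pi$.

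Let $m_1$ be the number of stored samples with $\beta=1$, and let $\bar E$ be the union of their link sets. The likelihood of these sets is $2^{-Mm_1}$ if $\bar E\subseteq E(\pi)$, and zero otherwise. Thus, given the stored sample, $\pi$ is uniform among the orderings that contain $\bar E$.

The number $J=M-|\bar E|$ of missing links is binomial with parameters $M$ and $2^{-m_1}$. The known links split $\{0,\dots,M\}$ into the chain starting at $0$ and $J$ other chains. The latter follow the initial chain in uniformly random order.

By Lemma 4.1(ii), one evaluation of a streamed sample can be simulated by at most four questions, each asking for the predecessor or the successor of a block in $\pi$. We add one final question: if $\hat u/r\in U_a$, we ask for the successor of $a$. There are at most $Q'=4Q+1$ questions. If $\hat u/r\in U_{\pi(M)}$, some successor question receives the answer "none".

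Until this first happens, each question adds at most one known link, and $\pi$ remains uniform among the orderings containing the known links. When there are $J'\ge1$ noninitial chains, a successor question receives the answer "none" with probability at most $1/J'$.

If $J+1>2Q'$, then $J'\ge J-Q'+1\ge(J+1)/2$ at every question. The total probability is then at most $2Q'/(J+1)$. This bound is trivial if $J+1\le2Q'$.

Finally, $\mathbb E[(J+1)^{-1}\mid m_1]\le2^{m_1}/(M+1)$ and $\mathbb E2^{m_1}=(1+q)^m$. Hence
$$\mathbb P\big(\hat u/r\in U_{\pi(M)}\big)\le\frac{2(4Q+1)e^{mq}}M.\tag{4.4}$$

**Step 4: the Minty solution is hidden.** Fix $\pi$. Let $\mathcal H_i$ be the event that the output, or one of the points at which a streamed sample is evaluated, satisfies $\omega_i(w/D)>0$. At most $Q+1$ of the events $\mathcal H_i$ occur in any run.

Let $P_i$ be the law of the experiment when $\iota=i$. Obtain $P_i'$ from $P_i$ by making the sign $s_i$ uniform in every streamed sample with $\beta=1$. These signs do not affect evaluations at points with $\omega_i(w/D)=0$. Coupling the two runs up to the first point with $\omega_i(w/D)>0$ shows that $P_i(\mathcal H_i)=P_i'(\mathcal H_i)$.

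Let $P_0$ be the law under which every $\tau$ is uniform, and $s$ is uniform in every sample with $\beta=1$. The density $dP_i'/dP_0$ is a product of the following factors:

- $1+\beta s_i$, for each stored sample;
- $\prod_{l=1}^k(1+\theta\sqrt k\,\zeta_{i,l}\tau_l)$, for each of the $m+m'$ samples.

Its second moment under $P_0$ is $(1+q)^m(1+\theta^2)^{k(m+m')}$, which is at most
$$V:=\exp\big(mq+(m+m')k\theta^2\big).$$
Two applications of the Cauchy–Schwarz inequality give
$$\frac1M\sum_{i=1}^MP_i(\mathcal H_i)\le\frac{\sqrt V}M\sum_{i=1}^M\sqrt{P_0(\mathcal H_i)}\le\sqrt{\frac{(Q+1)V}M}.\tag{4.5}$$

**Step 5: conclusion.** Recall that $\ln M\ge c_0d$. If $c_1$ is small and $d_0$ is large, (4.2) implies
$$mq\le\tfrac14\ln M,\qquad(m+m')k\theta^2\le\tfrac14\ln M,\qquad Q+1\le M^{1/4}.$$
By (4.3)–(4.5), the probability that $\|G(\hat x)\|\le\epsilon$, averaged over $(\pi,\iota)$, is at most $8M^{-1/2}+M^{-1/8}<3/4$. The estimator therefore fails for some $(\pi,\iota)$. □

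### 4.3. The minimax rate

The following standard two-point bound covers the remaining range of parameters; compare [13, 14].

**Lemma 4.2.** *If $2\epsilon\le\min\{\sigma,LD\}$, every estimator that succeeds on $\mathbb R^d$ uses at least $\sigma^2/(8\epsilon^2)$ samples.*

*Proof.* Let $v$ be a unit vector, $q=4\epsilon^2/\sigma^2$, and
$$F(x,\xi)=\frac{2\epsilon}D\Big(x-\frac Dq\,\xi v\Big).$$
Let $\xi$ equal an unknown sign $b$ with probability $q$, and $0$ otherwise. Assumption 2.1 holds with $z=bDv$, and the sets of $\epsilon$-solutions for the two signs are disjoint. With probability at least $1-Nq$, all $N$ samples are zero. The success probability, averaged over the sign, is therefore at most $1/2+Nq/2$. This forces $N\ge1/(2q)$. □

**Theorem 4.2.** *There are universal constants $c,C>0$ such that the following holds for all $d\ge1$, all $L,D,\sigma>0$ and all $0<\epsilon\le c\min\{\sigma,LD\}$. With $\kappa=LD\sqrt d/\sigma$,*
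$$c\,\frac{\sigma^2}{\epsilon^2}\min\Big\{d,\ 1+\kappa,\ \frac{L^2D^2}{\epsilon^2}\Big\}\ \le\ N^*\ \le\ C\,\frac{\sigma^2}{\epsilon^2}\min\Big\{d\ln\frac{LD}\epsilon,\ 1+\kappa\sqrt{\ln(e+\kappa)},\ \frac{L^2D^2}{\epsilon^2}\Big\}.$$
*In particular, if $L=D=\sigma=1$, then*
$$c\min\Big\{\frac{\sqrt d}{\epsilon^2},\frac1{\epsilon^4}\Big\}\le N^*\le C\min\Big\{\frac{\sqrt{d\ln(ed)}}{\epsilon^2},\frac1{\epsilon^4}\Big\}.$$

*Proof.* **Lower bound.** If $d<d_0$ or $\kappa\le1$, the minimum is bounded by a universal constant, and Lemma 4.2 applies. Otherwise take
$$r=\max\{D/\sqrt\kappa,\ C_4\epsilon/L\}\le D.$$
Then
$$dL^2r^2\ge\sigma^2\kappa,\qquad\frac{D^2}{r^2}=\min\Big\{\kappa,\frac{L^2D^2}{C_4^2\epsilon^2}\Big\}.$$
Theorem 4.1 with $m'=Q=0$ gives the claim.

**The second upper bound.** Put $\Theta=1+\kappa\sqrt{\ln(e+\kappa)}$ and apply Theorem 3.1 with $r=D/\sqrt\Theta$. Since $\sqrt\Theta\le e+\kappa$, we have $\ln(eD/r)\le2\ln(e+\kappa)$. By (3.5), the total number of samples is at most
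$$1+C\frac{\sigma^2}{\epsilon^2}\Big(\frac{2\kappa^2\ln(e+\kappa)}\Theta+\Theta\Big)\le1+3C\frac{\sigma^2}{\epsilon^2}\Theta.$$

**The third upper bound.** Apply Theorem 3.1 with $r=\epsilon/(256L)$ and $m=0$.

**The first upper bound.** We use the median-of-means device; see [23]. Let $\delta=\epsilon/64$, and take a $\delta/L$-net $\{x^i\}\subseteq K$ of $K$ with at most $n_0=(5LD/\delta)^d$ points. Draw $J=\lceil8\ln(4n_0)\rceil$ batches, each of size $\lceil4\sigma^2/\delta^2\rceil$.

At a fixed $x^i$, Chebyshev's inequality shows that each batch mean is within $\delta$ of $G(x^i)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $3/4$, more than half of the batch means have this property at every $x^i$.

At each $x^i$, choose a batch mean $g^i$ that is within $2\delta$ of more than half of the batch means, or any batch mean if there is none. On the event just described, $\|g^i-G(x^i)\|\le3\delta$ for all $i$.

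Let $\tilde G(x)$ be the average of the $g^i$ with weights proportional to $(2\delta/L-\|x-x^i\|)_+$. Then $\tilde G$ is continuous on $K$, and $\|\tilde G-G\|\le5\delta$ there. By Brouwer's theorem, the variational inequality for $\tilde G$ on $K$ has a solution $\hat x$. Lemma 2.1 gives $\operatorname{res}_X(\hat x)\le20\delta\le\epsilon$. The number of samples is at most $Cd\sigma^2\epsilon^{-2}\ln(LD/\epsilon)$. □

The same estimates describe the trade-off between SAA and SA.

**Corollary 4.1.** *Let $L=D=\sigma=1$, $d\ge d_0$ and $0<\epsilon\le c$.*

(i) *Suppose that an $(m,m',Q)$-estimator succeeds on $\mathbb R^d$, with $N=m+m'\le c\epsilon^{-4}$ and $Q\le e^{cd}$. Then*
$$mN\ge c\,d\,\epsilon^{-4}.$$

(ii) *For every integer $m'\ge C\epsilon^{-2}$, Algorithm 1 succeeds on every $X$ using at most $m'$ streamed samples, each evaluated once, and*
$$m\le1+C\,\frac{d\ln(em'\epsilon^2)}{m'\epsilon^4}$$
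*stored samples.*

*Proof.* (i) Put $r^2=c_1/(N\epsilon^2)$. Lemma 4.2 gives $r\le1$, and $N\le c\epsilon^{-4}$ gives $r\ge C_4\epsilon$. The last two inequalities in (4.2) hold, so the first must fail. That is, $m>c_1^2d/(N\epsilon^4)$.

(ii) Apply Theorem 3.1 with $r^2=C'/(m'\epsilon^2)$, where $C'\ge1$ is a constant for which (3.5) holds. □

**Remark 4.1.** (i) A method that accesses all its samples through at most $e^{cd}$ evaluations has $m=0$. By Corollary 4.1, it needs order $\epsilon^{-4}$ samples, whatever inertia, line search or variance reduction it uses. Whenever Algorithm 1 improves on this order by a large factor, exponentially many evaluations of the stored samples are therefore unavoidable in the worst case.

(ii) The problems in Theorem 4.1 are unconstrained and mean-square Lipschitz, have uniformly bounded variance, and have a Minty solution. They thus satisfy the hypotheses stated in [12]. The $O(\epsilon^{-10/3})$ bound reported there for the expectation setting is incompatible with Theorem 4.2 if its constant is independent of $d$ and every sample is counted.

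## 5. An Example

Let $L=D=\sigma=1$. Lemma 2.2 with $r=1$ and Lemma 2.1 show that SAA on $K$ with $N$ samples has expected residual $O(\sqrt{d/N})$. The next example shows that this rate is attained even when the SAA solution is unique. By comparison, Theorem 4.2 gives the rate $d^{1/4}/\sqrt N$, up to a logarithmic factor. Encoding the sample in the solution is a known device in lower bounds for learning algorithms; see [24].

**Example 5.1.** *Let $d\ge d_0$ and $N\ge d$. There is a problem on $\mathbb R^d$ with monotone $G$, satisfying Assumption 2.1 with $L=D=\sigma=1$, for which the following holds. The empirical operator of $N$ samples has a unique zero $\hat x$, this zero lies in $K$, and*
$$\mathbb P\big(\|G(\hat x)\|\ge c\sqrt{d/N}\big)\ge\tfrac12.$$

*Proof.* Regard the vectors $\zeta_i$ of Section 4.1 as elements of $\mathbb R^{d-2}$. Let $\xi=s$ be uniform on $\{\pm1\}^M$, and define the linear form
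$$a(s)=\sum_{i=1}^Ms_i(N+1)^{-i}.$$
Let $\bar s$ denote the sample mean. By uniqueness of expansions in base $N+1$, the number $a(\bar s)$ determines $\bar s$. Hence there is a piecewise linear map $\Psi$ from $\mathbb R$ to the unit ball such that $\Psi(a(\bar s))=\zeta_{i(\bar s)}$ for every possible $\bar s$, where $i(\bar s)$ maximizes $\bar s_i$. Let $\ell\ge1$ be a Lipschitz constant of $\Psi$.

For $x=(u,w,v)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, put
$$F(x,s)=\frac18\Big(u-a(s),\ \ \ell^{-2}\big(w-\Psi(u)\big),\ \ v-\sum_{i=1}^Ms_i\omega_i(w)\Big).$$
Each $F(\cdot,s)$ is $1$-Lipschitz, and the variance is at most $1$. The mean is
$$G(x)=\tfrac18\big(u,\ \ell^{-2}(w-\Psi(u)),\ v\big).$$
For increments $\Delta u,\Delta w,\Delta v$, we have
$$8\langle\Delta G,\Delta x\rangle\ge|\Delta u|^2+\ell^{-2}\|\Delta w\|^2-\ell^{-1}|\Delta u|\,\|\Delta w\|+|\Delta v|^2\ge0.$$
So $G$ is monotone, and its zero $(0,\Psi(0),0)$ is a Minty solution of norm at most $1$.

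Solving the empirical equations block by block gives the unique zero
$$\hat x=\big(a(\bar s),\ \zeta_{i(\bar s)},\ \max_i\bar s_i\big)\in\mathbb B(2).$$
Therefore $\|G(\hat x)\|\ge\frac18\max_i\bar s_i$.

The reverse Chernoff bound [25] states that $\mathbb P(\bar s_i\ge t)\ge e^{-9Nt^2/2}$ whenever $0<t\le1/2$ and $Nt^2\ge6$. It applies to $t^2=\ln M/(5N)$ when $d_0$ is large. By independence,
$$\mathbb P\big(\max_i\bar s_i<t\big)\le(1-M^{-0.9})^M\le\tfrac12.$$
Since $\ln M\ge c_0d$, the claim follows. □

## 6. Conclusion

Under Assumption 2.1 with normalized constants, the sample complexity of an SVI with a Minty solution grows like $\sqrt d\,\epsilon^{-2}$ until it saturates at $\epsilon^{-4}$, up to a factor of order $\sqrt{\ln(ed)}$. It is attained by a projection and contraction method that estimates increments of the operator from stored samples and values from streamed ones.

Two questions remain open. The first is whether the logarithmic factors in Theorem 4.2 are necessary. The second concerns the Lipschitz modulus. Our hard problems have finitely many scenarios, but $L$ controls only the second moment of $\mathcal L(\xi)$. The upper bounds remain valid under the stronger hypothesis that $\mathcal L(\xi)\le L$ almost surely, and we do not know whether they are still sharp there.
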